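# A sharp sampling threshold for the Fourier-based method in constrained periodic control, and a third-order law for displacement-limited energy harvesters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fourier-based method solves a constrained periodic linear quadratic (LQ) problem using $n$ harmonics, with the constraints imposed at $N$ time samples. We determine how $N$ must grow with $n$. With equally spaced samples, the computed cost converges to the true optimum for all strictly feasible problems with bandlimited data if and only if $N-n\to\infty$. This is about half the Nyquist count, and no problem-independent placement of the samples does better.

We then consider energy harvesters limited only in displacement, including arrays whose damping is positive and diagonal at high frequency. The power lost by keeping $n$ harmonics is $(\kappa\Gamma/2\pi+o(1))n^{-3}$. Here $\Gamma$ is a weighted sum of the squared acceleration jumps of the optimal motion, and $\kappa$ is a universal constant defined by an extremal problem. We compute the error due to equally spaced sampling up to third-order terms. Finally, a single box-constrained quadratic program with $2n+1$ unknowns per body gives a motion that is feasible at all times and has cost error $O(n^{-3})$.

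**Keywords** Fourier series, periodic optimal control, constraint sampling, aliasing, convergence order, energy harvesting

## 1 Introduction

Steady-state optimal control problems are often solved by expanding inputs and states in a finite Fourier series and optimising over the coefficients. The approach goes back to Nagurka and Yen [1], and it is a standard tool in wave energy conversion [2]. Its user must choose the number of harmonics and the time samples at which the inequality constraints are imposed.

Moretti, Zaccarian and Blanchini [3] formulated the method for periodic LQ problems and addressed the violations that occur between samples. Their algorithm tightens the constraints by a factor $\alpha<1$ and refines the samples until feasibility is certified. At a fixed number of harmonics, its cost approaches the bandlimited optimum as $\alpha\to1$. This leaves open how many samples are needed, and how far the result is from the optimum without bandwidth limits.

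Existing error analyses do not answer these questions. The Fourier estimates in [4] concern smooth functions, and the pseudospectral rates in [5] require smooth optimal trajectories. The analysis in [6] treats control constraints under a coercivity condition. Classical sampling inequalities [7] bound a trigonometric polynomial by its samples only when $N>2n$.

In this paper we prove three groups of results.

1. **Sampling threshold.** For all strictly feasible periodic LQ problems with bandlimited data, equally spaced samples give convergence if $N-n\to\infty$. No prescribed samples give convergence for all such problems otherwise. Irregular samples suffice if their gaps are at most $\pi/(n+m)$ with $m\to\infty$, and the constant $\pi$ cannot be increased (Theorems 1 and 2; the period is $2\pi$).
2. **Third-order law.** For displacement-limited harvesters satisfying Assumption 2 below, we find the limit of $n^3$ times the lost power, and a universal shape of the bandlimited optimum near each latching junction (Theorem 3). No assumption is made on the number of latching arcs.
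3. **Finitely many constraints.** For the same harvesters, we give the error of the sampled problem for all large $n$ and $N$ (Theorem 4), and an exactly feasible method of third order (Theorem 5).

Several ingredients are classical. Positive quadrature rules on scattered points, under a gap condition with an unspecified constant, are given in [8]. The harvester problem is an obstacle problem. Our error identity is the one underlying Falk's analysis [9], and regularity of the kind in Proposition 2 goes back to [10]. The corresponding order $3/2-\varepsilon$ in the energy norm is known for quadratic finite elements [11]. The extremal problem defining $\kappa$ is a quadratic relative of one-sided bandlimited approximation [12]. Bounding a function through its coefficients in a nonnegative basis is familiar from Bernstein polynomials [13].

Sect. 2 states the problems and Sect. 3 proves the sampling threshold. Sect. 4 proves the third-order law, and Sect. 5 treats the sampled harvester problem. Sect. 6 applies the results to the two examples of [3], and Sect. 7 concludes.

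## 2 Periodic problems and their Fourier-based transcription

Time is scaled so that the period is $2\pi$. The product $\langle\cdot,\cdot\rangle$, the norms $\|\cdot\|_p$, the convolution $*$ and the Fourier coefficients $\hat v(k)$ are defined with mean values over one period. The space of real trigonometric polynomials of degree at most $n$, scalar or vector valued, is $\mathcal T_n$. Constants $C$ and $O(\cdot)$ terms may depend on the problem, but not on $n$ or on the samples.

### 2.1 The general LQ problem

**Problem 1** *Given a Hurwitz matrix $A$ and $P,Q\succeq0$, minimise over $u\in L^2$*
$$
J(u)=\langle x,Px\rangle+\langle u,Qu\rangle\quad\text{subject to}\quad A_xx+A_uu+g\le b,
$$
*where $x$ is the periodic solution of $\dot x=Ax+B(u+d)$.*

**Assumption 1** *The data $d$ and $g$ are trigonometric polynomials. Some trigonometric polynomial $u_0$ satisfies all constraints with a margin $b_0>0$.*

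We denote by $J^*$ the infimum in Problem 1, and by $J_n$ the infimum over $\mathcal T_n$. If, in addition, the constraints are imposed only on a finite set $X$ of samples, the optimal cost is $J_{n,X}$. We write $J_{n,N}$ when $X=\{2\pi j/N\}$.

### 2.2 Application: harvesters with displacement limits

Consider the oscillator $M\ddot z+c\dot z+k_sz=u+e$, with control force $u$ and excitation $e$. As shown in [3], maximising the harvested power amounts to minimising $\|\dot z-\dot r\|_2^2$, where $\dot r$ is the zero-mean part of $e/(2c)$. If $e\in\mathcal T_n$, then $u\in\mathcal T_n$ exactly when $z\in\mathcal T_n$. We therefore use the displacement as the unknown, scale its limit to one, and allow $p$ coupled bodies.

**Problem 2** *Minimise over periodic $z\in H^1$, with values in $\mathbb R^p$,*
$$
J(z)=\|z-r\|_H^2\quad\text{subject to}\quad |z_i(t)|\le1,\quad i=1,\dots,p,
$$
*where $\|v\|_H^2=\langle v,Hv\rangle=\sum_k\hat v(k)^*H_k\hat v(k)$.*

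**Assumption 2** *The matrices $H_k=\overline{H_{-k}}$ are Hermitian, with $H_0\succeq0$ and $H_k\succ0$ for $k\ne0$. There is $D=\operatorname{diag}(c_1,\dots,c_p)\succ0$ such that $H_k-k^2D$ is bounded. Moreover, $r$ belongs to the Sobolev space $H^3$.*

The single oscillator has $H_k=k^2$. An array with viscous damping $D$ and radiation damping $B_k\succeq0$ has $H_k=k^2(D+B_k)$, and it is covered when $B_k=O(k^{-2})$. Up to a constant, $J$ is the negative of the harvested power. The symbols $J^*$, $J_n$ and $J_{n,N}$ are used for Problem 2 as for Problem 1, with $z\in\mathcal T_n$.

## 3 Number and placement of the time samples

### 3.1 Sufficient conditions

Samples above the threshold need not determine the signal. What matters is that they control its local averages.

**Proposition 1** *Suppose that $X$ consists of at least $M+1$ equally spaced points, or that all gaps of $X$ are at most $\pi/M$. Then every scalar $q\in\mathcal T_M$ that is nonnegative on $X$ has nonnegative mean.*

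In the first case, the mean of $q$ equals its average over $X$.

In the second case, put $\delta=\pi/M$. After adding a small constant, we may assume $q>0$ on $X$. Each arc between consecutive sign changes on which $q\le0$ then has length $\delta_j<\delta$. Call its midpoint $s_j$, and divide $q$ by $\cos(\delta_j/2)-\cos(t-s_j)$ for each such arc.

The quotient is a nonnegative trigonometric polynomial. By the Fejér–Riesz theorem, it is a positive multiple of a product of factors $\rho-\cos(t-s)$ with $\rho\ge1$. Hence $q$ is a positive multiple of a product of at most $M$ factors $\rho_j-\cos(t-s_j)$, all with $\rho_j\ge\cos(\delta/2)$.

Expanding in the nonnegative numbers $\rho_j-\cos(\delta/2)$ shows that $q$ is a nonnegative combination of products
$$
\prod_{j\in S}\big(\cos\tfrac\delta2-\cos(t-s_j)\big)=2^{|S|}\,\phi(t+\tfrac\delta2)\,\phi(t-\tfrac\delta2),\qquad \phi(t)=\prod_{j\in S}\sin\frac{t-s_j}{2}.
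$$
The real function $\phi=\sum_\xi\phi_\xi e^{i\xi t}$ has frequencies $|\xi|\le M/2$, all integers or all half-integers. The mean of the product is thus $2^{|S|}\sum_\xi|\phi_\xi|^2\cos(\xi\delta)$. This is nonnegative because $|\xi|\delta\le\pi/2$, which proves Proposition 1.

Let $K_M\in\mathcal T_M$ be the Fejér–Korovkin kernel [14]. It is even and nonnegative, has mean one, and satisfies $\hat K_M(1)=\cos(\pi/(M+2))$. The inequality $1-\cos kt\le k^2(1-\cos t)$ gives $0\le1-\hat K_M(k)\le\pi^2k^2/(2M^2)$.

**Theorem 1** *Under Assumption 1, let $M=\min(m,n)$ be sufficiently large. Suppose that $X$ consists of at least $n+m+1$ equally spaced points, or that all its gaps are at most $\pi/(n+m)$. Then*
$$
|J_{n,X}-J^*|\le C/M^2 .
$$
*Moreover, there is $C_1$, depending only on the problem, with the following property. If $u$ solves the sampled problem and $\theta=C_1/(b_0M^2)$, then*
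$$
u^\sharp=(1-\theta)\,K_M*u+\theta u_0\in\mathcal T_n
$$
*satisfies the constraints at all times, and $J(u^\sharp)\le J^*+C/M^2$.*

To prove this, let $w=A_xx+A_uu+g-b$. We first show that $K_M*w\le0$ in two cases. If $u$ is feasible for Problem 1, this is immediate. If $u\in\mathcal T_n$ is feasible on $X$, apply Proposition 1 to $s\mapsto-w_i(s)K_M(t-s)$, which has degree at most $n+m$.

The state produced by $K_M*u$ is $K_M*x+y$, where $y$ is the periodic response to $B(d-K_M*d)$. Both $y$ and $g-K_M*g$ are uniformly $O(M^{-2})$, independently of $u$. So $K_M*u$ violates the constraints by at most $C_1/M^2$, and $u^\sharp$ is feasible.

The quantity $\sqrt J$ is a seminorm of $(x,u)$ that convolution with $K_M$ does not increase. Therefore, in both cases,
$$
\sqrt{J(u^\sharp)}\le\sqrt{J(u)}+C/M^2 .
$$
Applying this to a minimising sequence of Problem 1 gives $\sqrt{J_{n,X}}\le\sqrt{J^*}+C/M^2$. Applying it to the sampled minimiser gives $\sqrt{J^*}\le\sqrt{J(u^\sharp)}\le\sqrt{J_{n,X}}+C/M^2$. Theorem 1 follows.

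### 3.2 Necessary conditions

For a nonnegative trigonometric polynomial $\sigma$, consider the instance
$$
\dot x=-x+u+d,\qquad d=-1-\sigma+\ddot\sigma,\qquad J=\|x\|_2^2,\qquad |u|\le1. \tag{1}
$$
It satisfies Assumption 1 with $u_0=0$.

**Theorem 2**

*(a) Let $0\le m\le n$, and let $X$ be any set of at most $n+m$ points. Then $J_{n,X}\le J^*-1/51$ for one of the $2m+1$ instances (1) with $\sigma\in\{1,\ 1+\cos lt,\ 1+\sin lt:\ 1\le l\le m\}$.*

*(b) For every $\varepsilon>0$ there are sets $X_n$ with gaps at most $(\pi+\varepsilon)/n$ such that $\limsup_n J_{n,X_n}\le J^*-1$ for $\sigma=1$.*

To prove this, let $G$ be the multiplier $(1+ik)^{-1}$. The choice of $d$ gives
$$
J(1+v)=J(1)-2\langle\sigma,v\rangle+\|Gv\|_2^2 .
$$
Feasible controls have $v\le0$, so $J^*=J(1)$. If a complex polynomial $q$ of degree at most $n$ vanishes on $X$, then $v=\operatorname{Re}(\lambda q)$ is admissible in the sampled problem for every $\lambda\in\mathbb C$. Optimising $\lambda$ gives
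$$
J_{n,X}\le J^*-|\langle\sigma,q\rangle|^2/\|Gq\|_2^2. \tag{2}
$$

For (a), let $N=|X|$ and $\omega(t)=\prod_{s\in X}(e^{it}-e^{is})$. Let $k_0\in[0,N]$ index a coefficient of $\omega$ of largest modulus, and let $j$ be the integer in $[N-n,n]$ nearest to $k_0$. Then $q=e^{-ijt}\omega/\hat\omega(k_0)$ has degree at most $n$ and vanishes on $X$.

All coefficients of $q$ have modulus at most one, and the coefficient at frequency $k_0-j$ equals one. Since $|k_0-j|\le m$, one of the listed functions $\sigma$ has $|\langle\sigma,q\rangle|\ge1/4$. Also $\|Gq\|_2^2\le\sum_k(1+k^2)^{-1}=\pi\coth\pi$, and $16\pi\coth\pi<51$. This proves (a).

For (b), take $q=\cos nt-\cos\vartheta$ with $0<\vartheta<\pi/2$, and let $X_n$ be its zero set. The largest gap is $(2\pi-2\vartheta)/n$, and the quotient in (2) tends to one. Taking $\vartheta$ close to $\pi/2$ proves (b).

If $|X_n|-n$ is bounded above along a subsequence, one fixed instance in (a) fails infinitely often. Theorems 1 and 2 therefore establish the threshold $N-n\to\infty$.

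## 4 Power lost by a bandlimited harvester

Assumption 2 is in force in Sects. 4 and 5. It implies $H_k\succeq c_0k^2I$ for some $c_0>0$. It also gives $H=-D\,d^2/dt^2+R$, where $R$ is bounded on every Sobolev space $H^s$.

### 4.1 Structure of the optimal motion

**Proposition 2** *Problem 2 has a minimiser $z^*\in C^1$. The acceleration $\ddot z^*$ and the multiplier $\nu=H(r-z^*)$ have bounded variation, and*
$$
J(z)-J^*=\|z-z^*\|_H^2+2\langle\nu,z^*-z\rangle\qquad\text{for all }z\in H^1. \tag{3}
$$
*Almost everywhere, $\nu_i\ge0$ where $z_i^*=1$, $\nu_i\le0$ where $z_i^*=-1$, and $\nu_i=0$ elsewhere.*

*The third derivative $\mu$ of $z^*$ is the sum of an integrable function and of at most countably many atoms. Let $\gamma_j$ be such an atom, located at $t_j$ in component $i(j)$. On one side of $t_j$ that component is latched at $\pm1$, and $|\nu_{i(j)}|$ tends to $c_{i(j)}|\gamma_j|$. On the other side it is free.*

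Existence follows from weak compactness in $H^1$, and (3) is the expansion of a quadratic function. Write $\nu=f+D\ddot z^*$, where $f=Hr-Rz^*\in H^1$. We now fix a component and drop its index.

By optimality, $\nu$ is a nonnegative measure on $\{z^*>-1\}$ and a nonpositive measure on $\{z^*<1\}$. Near the upper contact set, $\dot z^*$ therefore has bounded variation and only upward jumps. Contact points are maxima, so $\dot z^*$ is continuous and zero there. The lower contact set is symmetric.

Off the contact sets, $\ddot z^*=-f/c$. Hence $\dot z^*$ is Lipschitz, and $\nu=f\,\mathbf 1_{\{|z^*|=1\}}$ almost everywhere.

On a connected component $I$ of $\{f>0\}$, the sign condition makes the lower contact set negligible, and $z^*$ is concave. If $I$ is the whole circle, $z^*$ is constant and there are no atoms. Otherwise, the upper contact set in $I$ is an interval $I'$. Since $f$ vanishes at the ends of $I$, the variation of $f\mathbf 1_{I'}$ is at most $2\int_I|\dot f|$.

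The components of $\{f<0\}$ are treated in the same way. Thus $\nu=\sum_I f\mathbf 1_{I'}$ converges in the variation norm. Its derivative consists of an integrable part and of atoms at ends of the intervals $I'$. This proves Proposition 2.

We call the points $t_j$ *junctions*, and define
$$
\Gamma=\sum_jc_{i(j)}\gamma_j^2<\infty .
$$
For a feasible $z$, the integrand $\nu_i(z_i^*-z_i)$ in (3) is nonnegative.

### 4.2 Approximation and recovery of feasibility

Put $h=1/n$ and split the circle into $n$ equal arcs. Let $\|v\|_*$ be $h$ times the sum of the essential suprema of $|v|$ over these arcs. This norm dominates $\|v\|_1$.

For a function $\Psi$ on the line and a measure $\mu'$ on the circle, define
$$
\Psi_h(t)=\sum_{l\in\mathbb Z}\Psi\Big(\frac{t+2\pi l}{h}\Big),\qquad \Psi_h\star\mu'=\int\Psi_h(\cdot-s)\,d\mu'(s).
$$
Let $|\mu'|$ denote the total variation. If $|\Psi(\tau)|\le C/(1+\tau^2)$, then
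$$
\|\Psi_h\star\mu'\|_*\le Ch|\mu'|. \tag{4}
$$

Fix a smooth even function $\varphi$ that is supported in $[-\frac12,\frac12]$ and equals one near zero. Let $\Pi$ be the multiplier $\varphi(hk)$. Let $E_0$ be the odd function with Fourier transform $(\varphi(\xi)-1)/(i\xi)^3$. Both $E_0$ and $E_0'$ decrease faster than any power. Comparing Fourier coefficients gives
$$
\Pi z^*-z^*=h^2(E_0)_h\star\mu. \tag{5}
$$
By (4) and Parseval's identity, any function $\rho=h^2(E_0)_h\star\mu'$ satisfies
$$
\|\rho\|_*\le Ch^3|\mu'|,\qquad \|\rho\|_H^2\le Ch^3|\mu'|^2. \tag{6}
$$
Bounding each Fourier coefficient by the $L^1$ norm also gives
$$
\|q\|_H^2\le Cn^3\|q\|_1^2\qquad\text{for }q\in\mathcal T_{2n}. \tag{7}
$$

**Proposition 3** *Fix $\delta\in(0,\frac12]$ and $\beta>0$, and let $n$ be large. If a scalar $y\in\mathcal T_n$ satisfies $\|(|y|-1)_+\|_*\le\beta h^3$, then there is $w\in\mathcal T_{\lfloor\delta n\rfloor}$ with*
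$$
|(1-w)y|\le1,\qquad \|wy\|_1\le C_\delta\beta h^3 .
$$

To see this, let $v=(|y|-1)_+$. A multiple $\Phi$ of the Fejér kernel of degree $\lfloor\delta n\rfloor$ satisfies $0\le\Phi\le C$, $\|\Phi\|_1\le C_\delta h$, and $\Phi\ge1$ on $[-\pi/n,\pi/n]$. Centre a copy of $\Phi$ on each arc, weight it by the supremum of $v$ on that arc, and call the sum $w$.

Then $v\le w\le C\beta h^2<1$ and $\|w\|_1\le C_\delta\beta h^3$. Finally, $|(1-w)y|\le(1-v)(1+v)\le1$, which proves Proposition 3.

### 4.3 The junction problem and the third-order law

Let $\mathcal F$ be the set of entire functions $F$ of exponential type at most one that are nonnegative on the real line and have finite energy
$$
\mathcal E(F)=\int_{-\infty}^{\infty}\big(F'(\tau)-\tau_+\big)^2d\tau+2\int_{-\infty}^0F(\tau)\,d\tau .
$$
Define
$$
\kappa=\inf_{F\in\mathcal F}\mathcal E(F).
$$
Appendix A shows that $1/(3\pi)\le\kappa<\infty$. It also shows that the infimum may be restricted to *localised* profiles, namely those for which $E=F-\tau_+^2/2$ and $E'$ decrease faster than any power.

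**Theorem 3** *Under Assumption 2,*
$$
\lim_{n\to\infty}n^3(J_n-J^*)=\frac{\kappa\,\Gamma}{2\pi}.
$$
*The constant $\kappa$ is attained at a unique $F_*\in\mathcal F$.*

*Let $z_n$ be any minimiser over $\mathcal T_n$, and let $t_j$ be a junction of component $i$. Put $s_j=z_i^*(t_j)$. Put $\epsilon_j=1$ if the latched side is on the left, and $\epsilon_j=-1$ otherwise. Then*
$$
F_n^j(\tau):=\frac{n^2}{|\gamma_j|}\Big(1-s_j\,z_{n,i}\big(t_j+\epsilon_j\tau/n\big)\Big)\longrightarrow F_*(\tau) \tag{8}
$$
*uniformly on compact sets, together with all derivatives.*

**Upper bound.** Fix a localised $F$ and $\varepsilon>0$. Decompose $\mu$ as the sum of a finite set $\mathcal J$ of its atoms, a trigonometric polynomial, and a measure $\mu'$ with $|\mu'|\le\varepsilon$. For large $n$, the trigonometric polynomial contributes nothing to (5).

Put $E^j(\tau)=\epsilon_jE(\epsilon_j\tau)$ and define
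$$
z=z^*+\sum_{j\in\mathcal J}\eta_j+\rho,\qquad \eta_j=\gamma_jh^2E^j_h(\cdot-t_j),\qquad \rho=h^2(E_0)_h\star\mu',
$$
where $\eta_j$ is placed in component $i(j)$.

The function $E-E_0$ has spectrum in $[-1,1]$. Since $E_0$ is odd, so does $E^j-E_0$. By (5), $z-\Pi z^*$ is a sum of periodised dilates of these functions, so $z\in\mathcal T_n$.

We next estimate the constraint violation. For fixed $\Lambda$, Proposition 2 gives, uniformly for $|\tau|\le\Lambda$,
$$
s_j(z^*+\eta_j)_{i(j)}(t_j+\epsilon_jh\tau)=1-|\gamma_j|h^2F(\tau)+o(h^2).
$$
Since $F\ge0$, this function violates the bounds by only $o(h^2)$ on the window $|t-t_j|\le\Lambda h$. Outside that window, $\eta_j$ has $*$-norm at most $C|\gamma_j|h^3/\Lambda$. Taking $\Lambda$ large and using (6), we obtain for each component
$$
\|(|z_i|-1)_+\|_*\le(C\varepsilon+o(1))h^3. \tag{9}
$$
Here and below, $C$ may depend on $F$ but not on $\varepsilon$.

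To evaluate the cost, substitute $t=t_j+\epsilon_jh\tau$ and use dominated convergence:
$$
\|\eta_j\|_H^2-2\langle\nu,\eta_j\rangle=\frac{c_{i(j)}\gamma_j^2}{2\pi}\,\mathcal E(F)\,h^3+o(h^3).
$$
The contribution of $R$ is $O(h^5)$. Products of different $\eta_j$ are $o(h^3)$, because they concentrate at different points or belong to different components and $D$ is diagonal. The terms involving $\rho$ are $O(\varepsilon h^3)$ by (6). Hence (3) gives
$$
J(z)-J^*\le\Big(\frac{\Gamma}{2\pi}\mathcal E(F)+C\varepsilon+o(1)\Big)h^3 .
$$

Now apply Proposition 3 to each component, using (9). The result is feasible and has degree at most $(1+\delta)n$. By (3) and (7), its cost differs from $J(z)$ by at most $C_\delta\varepsilon h^3$ for large $n$.

Let $\varepsilon\to0$ and then $\delta\to0$, using the monotonicity of $J_n$. Taking the infimum over $F$ gives
$$
\limsup_n n^3(J_n-J^*)\le\frac{\kappa\Gamma}{2\pi}.
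$$

**Lower bound.** Let $\zeta_n=z_n-z^*$. Both terms in (3) are nonnegative, so both are $O(h^3)$. In particular, $\|\dot\zeta_n\|_2^2=O(h^3)$.

Let $S_n^j$ be defined by the formula in (8), with $z^*$ in place of $z_n$. Then $0\le S_n^j\le C_j\tau^2$, and $(S_n^j)'\to\tau_+$ locally uniformly. The bounds on the two terms in (3) give
$$
\int_{|\tau|\le\pi n}\big((F_n^j-S_n^j)'\big)^2d\tau\le C_j,\qquad \int_{-1}^0F_n^j\,d\tau\le C_j .
$$
It follows that $0\le F_n^j(\tau)\le C_j(1+\tau^2)$ on one period, and hence on the whole line.

Each $F_n^j$ has exponential type at most one. The Phragmén–Lindelöf principle therefore gives $|F_n^j(\tau)|\le C_j(1+|\tau|^2)e^{|\operatorname{Im}\tau|}$ for complex $\tau$. Every subsequence thus has a further subsequence along which each $F_n^j$ converges locally uniformly in $\mathbb C$. The limits $F^j$ are of type at most one and are nonnegative on the line.

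Given $\varepsilon>0$, choose $k_0$ such that $H_k\succeq(1-\varepsilon)k^2D$ for $|k|>k_0$. Let $\zeta_n^0$ collect the modes $|k|\le k_0$ of $\zeta_n$. Then
$$
\|\zeta_n\|_H^2\ge(1-\varepsilon)\sum_ic_i\|\dot\zeta_{n,i}-\dot\zeta^0_{n,i}\|_2^2 .
$$
Since $\|\dot\zeta_n^0\|_\infty=O(h^{3/2})=o(h)$, the low modes disappear under the scaling (8).

Restrict this integral and the second term of (3) to finitely many windows $|t-t_j|\le\Lambda h$, and pass to the limit. Then let $\Lambda\to\infty$, exhaust the junctions, and let $\varepsilon\to0$. Along the subsequence,
$$
\liminf_n n^3(J_n-J^*)\ge\frac1{2\pi}\sum_jc_{i(j)}\gamma_j^2\,\mathcal E(F^j)\ge\frac{\kappa\Gamma}{2\pi}.
$$
This proves the limit. It also forces $\mathcal E(F^j)=\kappa$ for every $j$. Sect. 6.1 exhibits a problem with junctions, so $\kappa$ is attained.

Two minimisers of $\mathcal E$ have the same derivative, by strict convexity. They then coincide, because both are integrable at $-\infty$. All subsequential limits equal $F_*$, which proves (8) and completes the proof of Theorem 3.

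## 5 The harvester with finitely many constraints

### 5.1 Error due to sampling

Let $[k]$ be the residue of $k$ modulo $N$ of least modulus, with ties resolved so that $[-k]=-[k]$. Define the aliasing sum
$$
S_{n,N}=\sum_{N/2<|k|\le n}\hat\nu([k])^*\,H_k^{-1}\,\hat\nu([k]).
$$

**Theorem 4** *Under Assumption 2, as $M=\min(n,N)\to\infty$,*
$$
J_{n,N}=J^*-S_{n,N}+O(M^{-3}). \tag{10}
$$
*In particular:*

*(a) If $N\ge(1+\delta)n$ for a fixed $\delta>0$, then $J_{n,N}-J^*=O(n^{-3})$.*

*(b) If $m=N-n\to\infty$ and $m=o(n)$, then $n^2m\,(J^*-J_{n,N})\to\Gamma/(2\pi^2)$.*

*(c) If $n/N$ tends to a non-integer $\lambda>1$, then $N^2(J^*-J_{n,N})\to2\langle\nu,D^{-1}\nu\rangle\sum_{1\le j<\lambda}j^{-2}$.*

We use two preliminary facts. First, $\hat\nu(k)=O(1/(1+|k|))$, because $\nu$ has bounded variation. Second, $\ell=Hr$ belongs to $H^1$, so the Cauchy–Schwarz inequality gives
$$
\sum_{|k|>N/2}\frac{|\hat\nu([k])|\,|\hat\ell(k)|}{k^2}\le C\Big(\sum_{|k|>N/2}\frac{|\hat\nu([k])|^2}{k^6}\Big)^{1/2}=O(N^{-3}). \tag{11}
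$$

**Upper bound.** By Theorem 3 and (3), there is a feasible $z_b$ of degree at most $M/2$ for which $J(z_b)-J^*$ and $\|z_b-z^*\|_H^2$ are $O(M^{-3})$. Put $\zeta_k=-H_k^{-1}\hat\nu([k])$ and
$$
\zeta^+=\sum_{N/2<|k|\le n}\zeta_ke^{ikt},\qquad \zeta^-=\sum_{N/2<|k|\le n}\zeta_ke^{i[k]t}.
$$
These real polynomials agree on the samples, so $z_b+\zeta^+-\zeta^-$ is admissible. Their spectra are disjoint, and
$$
\|\zeta^+\|_H^2=S_{n,N},\qquad \langle\nu,\zeta^-\rangle=-S_{n,N}.
$$
The coefficient of $\zeta^-$ at frequency $l$ is $O(|\hat\nu(l)|/N^2)$, so $\|\zeta^-\|_H^2=O(N^{-3})$. Moreover,
$$
\begin{aligned}
\langle H(r-z_b),\zeta^+\rangle&=\langle\ell,\zeta^+\rangle=O(N^{-3}),\\
\langle H(r-z_b),\zeta^-\rangle&=\langle\nu,\zeta^-\rangle+\langle H(z^*-z_b),\zeta^-\rangle=-S_{n,N}+O(M^{-3}),
\end{aligned}
$$
where the first line uses (11). Expanding the square gives $J(z_b+\zeta^+-\zeta^-)=J^*-S_{n,N}+O(M^{-3})$.

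**Lower bound.** Let $I$ denote piecewise linear interpolation at the samples. Let $y=\Pi z^*$, with the multiplier $\varphi(k/M)$. By (3), (5) and (6),
$$
J(y)=J^*+O(M^{-3}),\qquad \langle\nu,I(y-z^*)\rangle=O(M^{-3}).
$$

We also have $\langle\nu,Iz^*-z^*\rangle=O(N^{-3})$. Indeed, on a sampling interval where $\nu_i$ is not almost everywhere zero, $\ddot z_i^*$ vanishes on a set of positive measure. There, $|Iz_i^*-z_i^*|$ is at most $CN^{-2}$ times the variation of $\ddot z_i^*$ on the interval. Summing over the intervals proves the estimate.

Let $z\in\mathcal T_n$ be feasible on the samples, and put $\zeta=z-y$. The interpolant $Iz$ is feasible at all times, so
$$
\langle\nu,Iz\rangle\le\langle\nu,z^*\rangle. \tag{12}
$$
Expanding $J$ around $y$ and using (12) gives
$$
J(z)\ge J^*+\|\zeta\|_H^2+2\langle\nu,I\zeta\rangle-2\langle H(r-y),\zeta\rangle-CM^{-3}. \tag{13}
$$

With $\operatorname{sinc}x=\sin x/x$, the functional $\zeta\mapsto\langle\nu,I\zeta\rangle$ has Fourier coefficients
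$$
\tilde\nu_k=\sum_{j\in\mathbb Z}\hat\nu(k+jN)\operatorname{sinc}^2\frac{\pi(k+jN)}{N}=\hat\nu([k])+O\big(|[k]|/N^2\big).
$$
Also $H(r-y)=\Pi\nu+\ell-\Pi\ell$. Set
$$
w_k=\tilde\nu_k-\varphi(k/M)\hat\nu(k)-(1-\varphi(k/M))\hat\ell(k).
$$
Since $w_0=0$, minimising (13) mode by mode gives
$$
J(z)\ge J^*-\sum_{0<|k|\le n}w_k^*H_k^{-1}w_k-CM^{-3}.
$$

For $|k|\le\min(n,N/2)$ we have $w_k=O(|k|/M^2)$, and these modes contribute $O(M^{-3})$. For the remaining modes,
$$
w_k=\hat\nu([k])+O\big(|[k]|/N^2\big)-\hat\ell(k).
$$
By (11) and the bound $|\hat\nu([k])|\,|[k]|\le C$, they contribute $S_{n,N}+O(N^{-3})$. This proves (10).

**The three regimes.** For $N\ge2n$ the aliasing sum is empty. For $n<N<2n$ and $m=N-n$,
$$
S_{n,N}=(2+o(1))\sum_{m\le l<N/2}\frac{\hat\nu(l)^*D^{-1}\hat\nu(l)}{(N-l)^2}=O\Big(\frac1{n^2m}\Big),
$$
which gives (a).

Wiener's lemma [15] states that the mean square of the Fourier–Stieltjes coefficients of a measure tends to the sum of its squared atoms. Applied to $\dot\nu$, it shows that the averages of $l^2\hat\nu(l)^*D^{-1}\hat\nu(l)$ tend to $\Gamma/(4\pi^2)$. Summation by parts gives
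$$
m\sum_{l\ge m}\hat\nu(l)^*D^{-1}\hat\nu(l)\to\frac{\Gamma}{4\pi^2}.
$$
The terms with $l>\sqrt{mn}$ are negligible, and $N-l\sim n$ for the others. This gives (b).

For (c), write $k=l+jN$ with $l=[k]$, and apply dominated convergence to $N^2S_{n,N}$. The proof of Theorem 4 is complete.

### 5.2 An exactly feasible algorithm of third order

Tightening the sampled constraints to $|z_i|\le\alpha$ improves (12) by $(1-\alpha)\sum_i\|\nu_i\|_1$. For $N>2n$, the resulting cost is therefore at least
$$
J^*+2(1-\alpha)\sum_i\|\nu_i\|_1-O(n^{-3}). \tag{14}
$$
The classical feasibility certificate on a uniform grid is $\alpha\le\cos(\pi n/N)$ [7]. If $\nu\ne0$, reaching third order with that certificate requires $N$ of order at least $n^{5/2}$. We now show that $2n+1$ samples suffice, without tightening or refinement.

Fix a smooth even function $\chi$, supported in $[-1,1]$, with $\chi(0)=1$ and nonnegative inverse Fourier transform. The normalised autocorrelation of a smooth even bump supported in $[-\frac12,\frac12]$ is an example. Let $\hat K(k)=\chi(k/n)$. By Poisson summation, $K\ge0$.

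**Algorithm 1** *Set $N=2n+1$. Minimise $J(z)$ over*
$$
z(t)=\frac1N\sum_{j=0}^{N-1}a_j\,K\Big(t-\frac{2\pi j}{N}\Big),\qquad a_j\in[-1,1]^p. \tag{15}
$$

**Theorem 5** *Under Assumption 2, the output $z$ of Algorithm 1 belongs to $\mathcal T_n$, satisfies the constraints at all times, and has $J(z)-J^*=O(n^{-3})$. If $\Gamma>0$, no feasible sequence in $\mathcal T_n$ achieves a better order.*

The weights $K(t-2\pi j/N)/N$ are nonnegative and sum to one, which proves feasibility. The last statement follows from Theorem 3.

For the error bound, note that $K*\tilde z$ has the form (15) whenever $\tilde z\in\mathcal T_n$ is feasible. Indeed, the average over the samples is exact up to degree $2n$. It remains to find a good $\tilde z$.

Choose the support of $\varphi$ inside $\{\chi>0\}$, and put $\psi=\varphi/\chi$. Then $\psi(\xi)=1+a\xi^2+O(\xi^4)$ with $a>0$. Define $y$ by $\hat y(k)=\psi(hk)\hat z^*(k)$. It has degree at most $n/2$, and $K*y=\Pi z^*$. Moreover,
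$$
y=z^*-ah^2\ddot z^*+h^2\,\Psi_h\star\mu, \tag{16}
$$
where $\Psi$ has Fourier transform $(\psi(\xi)-1-a\xi^2)/(i\xi)^3$.

Subtracting $a/(1+i\xi)$ from this transform leaves a smooth function that is integrable together with all its derivatives. Hence $\Psi$ is bounded and rapidly decreasing. By (4), the last term of (16) has $*$-norm $O(h^3)$.

With $s=1\mp z_i^*\ge0$, the first two terms of (16) violate the corresponding bound by $(ah^2\ddot s-s)_+$. Appendix B shows that this also has $*$-norm $O(h^3)$.

Proposition 3, applied to each component with $\delta=\frac12$, now gives a feasible $\tilde z\in\mathcal T_n$ with $\|\tilde z-y\|_1=O(h^3)$. Thus
$$
K*\tilde z=\Pi z^*+q,\qquad q\in\mathcal T_n,\qquad \|q\|_1=O(h^3).
$$
Equations (3), (5), (6) and (7) give $J(K*\tilde z)-J^*=O(h^3)$, proving Theorem 5.

## 6 Case studies

### 6.1 Case study 1: harvester with sinusoidal excitation

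Take $H_k=k^2$ and $r=\bar r\sin t$ with $\bar r>1$. Define $\vartheta\in(0,\pi/2)$ by $\bar r(\sin\vartheta-\vartheta\cos\vartheta)=1$. Consider the motion
$$
z^*(t)=\bar r(\sin t-t\cos\vartheta)\ \text{ on }[-\vartheta,\vartheta],\qquad z^*(t)=1\ \text{ on }[\vartheta,\pi-\vartheta],
$$
extended by $z^*(t+\pi)=-z^*(t)$. Its multiplier is $\bar r\sin t$ on the latched arcs and zero elsewhere. The signs are those of Proposition 2, so (3) shows that this motion is optimal. There are four junctions, and $\Gamma=4\bar r^2\sin^2\vartheta$.

The table gives the leading error in the computed power, as a fraction of the unconstrained maximum. A negative sign means a loss.

| Constraints imposed | Leading error |
|---|---|
| At all times | $-\dfrac{4\kappa\sin^2\vartheta}{\pi n^3}$ |
| At $N=n+m$ samples, $1\ll m\ll n$ | $+\dfrac{4\sin^2\vartheta}{\pi^2n^2m}$ |
| At $N$ samples, $n/N\to\lambda\in(1,2)$ | $+\dfrac{2(\pi-2\vartheta+\sin2\vartheta)}{\pi N^2}$ |

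These expressions do not involve the mass or the stiffness.

The data in [3] correspond to $\bar r\approx2.65$ and $\vartheta\approx1.08$. For $\alpha=0.99$, the tightening term in (14) is about $0.7\%$ of the harvested power. This agrees with the gap reported there.

### 6.2 Case study 2: voltage tracking in an inverter

The inverter problem of [3] minimises $\|Gu-v_r\|_2^2$ subject to $|u|\le\bar u$. The reference $v_r$ is a sinusoid, and $G$ is a stable second-order low-pass filter without zeros. Suppose that exact tracking is impossible. Let $u^*$ be optimal, and put $v^*=Gu^*$.

The control $u^*$ is not a trigonometric polynomial. Otherwise the switching function $G^*(v_r-v^*)$ would be a nonzero trigonometric polynomial, forcing $|u^*|=\bar u$ almost everywhere. Then $u^*$ would be constant, and it would be worse than $u=0$.

Take $N=n+m$ with fixed $m\ge2$. For fixed $\Lambda\ge m$ and large $n$, add to the $n$th Fejér mean of $u^*$ the polynomial
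$$
-\sum_{m\le|l|\le\Lambda}\hat u^*(l)\big(e^{ilt}-e^{i(l-N\operatorname{sgn}l)t}\big).
$$
It has degree at most $n$ and vanishes on the samples. The filter suppresses its high-frequency part as $n\to\infty$. Letting $n\to\infty$ and then $\Lambda\to\infty$ gives
$$
\limsup_nJ_{n,n+m}\le J^*-\sum_{|l|\ge m}|\hat v^*(l)|^2<J^* .
$$
The sampled problem can thus cancel all distortion from the $m$th harmonic upwards. By Theorem 1, this error disappears when $m\to\infty$, however slowly.

## 7 Conclusions

For strictly feasible periodic LQ problems with bandlimited data, the Fourier-based method has a sharp sampling threshold, $N-n\to\infty$. For harvesters limited only in displacement, under Assumption 2, the bandlimiting error is governed by the acceleration jumps of the optimal motion and by one universal junction problem. The error is exactly of third order whenever such a jump is present. One quadratic program with $2n+1$ box-constrained unknowns per body attains this order with exact feasibility.

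The constant $\kappa$ is characterised variationally, and we have not found a closed form for it. Theorems 3–5 do not cover force limits or damping that remains coupled at high frequency. Instances of Problem 1 with those features are covered by Theorem 1.

## APPENDICES

## A Properties of the junction problem

Let $k_1\ge0$ be an even Schwartz function with integral one and spectrum in $[-\frac12,\frac12]$. Its convolution with $\tau_+^2/2$ belongs to $\mathcal F$, so $\kappa<\infty$.

Let $F\in\mathcal F$ and $E=F-\tau_+^2/2$. Since $E'\in L^2$, we have $E(\tau)=o(|\tau|^{1/2})$ at infinity. Thus $F$ grows polynomially on the line. By the Paley–Wiener–Schwartz theorem its spectrum lies in $[-1,1]$, and $F'$ also grows polynomially.

On $|\xi|>1$, the Fourier transform of $E'$ therefore has modulus $\xi^{-2}$. Plancherel's identity gives $\mathcal E(F)\ge1/(3\pi)$.

To localise $F$, first replace it by $(1-\delta)^{-2}F((1-\delta)\tau)$. This reduces the type to $1-\delta$ and multiplies the energy by $(1-\delta)^{-3}$.

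Let $\Theta(\tau)=\int_{-\infty}^\tau k_1$. Let $W_0$ be a Schwartz function with compact spectrum, $0\le W_0\le1$ and $W_0(0)=1$. Put $W(\tau)=W_0(\tau/\Lambda)$ and
$$
F_\Lambda=WF+(1-W)\,\Theta\,\tau^2/2 .
$$
For large $\Lambda$, this function is nonnegative and has type at most one. It is localised, because
$$
F_\Lambda-\tau_+^2/2=WE+(1-W)(\Theta-\mathbf 1_{\tau>0})\,\tau^2/2 .
$$
The last term tends to zero in $L^1$ and in $H^1$. Also $WE'\to E'$ in $L^2$, $WF\to F$ in $L^1(-\infty,0)$, and
$$
\int(W'E)^2d\tau=\int W_0'(s)^2\,\frac{E(\Lambda s)^2}{\Lambda}\,ds\to0,
$$
all by dominated convergence. Hence $\mathcal E(F_\Lambda)\to\mathcal E(F)$. Letting $\delta\to0$ proves the claim in Sect. 4.3.

## B A one-sided estimate

Let $s\ge0$ be periodic and $C^1$, with $\ddot s$ of bounded variation, and fix $a>0$. We show that
$$
\|(ah^2\ddot s-s)_+\|_*\le C_ah^3\operatorname{Var}(\ddot s).
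$$

Use the representative of $\ddot s$ given by the smaller of its one-sided limits. For $\lambda>0$, let $N(\lambda)$ count the components of the open set $\{\ddot s>\lambda\}$. This set is not the whole circle. The coarea formula gives $\int_0^\infty N(\lambda)\,d\lambda\le\operatorname{Var}(\ddot s)$.

Put $U_\lambda=\{\ddot s>\lambda,\ s<a\lambda h^2\}$. Within one component, $U_\lambda$ is an interval, by convexity. If its length is $L$, the value of $s$ at its midpoint is at most $a\lambda h^2-\lambda L^2/8$. Since $s\ge0$, we obtain $L\le\sqrt{8a}\,h$.

Consequently $U_\lambda$ meets at most $C_aN(\lambda)$ of the $n$ arcs that define $\|\cdot\|_*$. Finally,
$$
(ah^2\ddot s-s)_+=ah^2\int_0^\infty\mathbf 1_{U_\lambda}\,d\lambda .
$$
Taking the supremum on each arc and summing proves the estimate.

## References

[1] M. L. Nagurka, V. Yen, Fourier-based optimal control of nonlinear dynamic systems, J. Dyn. Syst. Meas. Control 112 (1990) 17–26.

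[2] G. Bacelli, J. V. Ringwood, Numerical optimal control of wave energy converters, IEEE Trans. Sustain. Energy 6 (2015) 294–302.

[3] G. Moretti, L. Zaccarian, F. Blanchini, Quadratic constrained periodic optimisation for bandlimited linear systems via the Fourier-based method, J. Dyn. Syst. Meas. Control 143 (2021) 061005.

[4] K. T. Elgindy, Numerical solution of nonlinear periodic optimal control problems using a Fourier integral pseudospectral method, arXiv:2208.04305.

[5] W. Kang, On the rate of convergence for the pseudospectral optimal control of feedback linearizable systems, arXiv:0904.0833.

[6] W. W. Hager, J. Liu, S. Mohapatra, A. V. Rao, X.-S. Wang, Convergence rate for a Gauss collocation method applied to constrained optimal control, arXiv:1607.02798.

[7] K. Jetter, G. Pfander, G. Zimmermann, The crest factor for trigonometric polynomials, Part I: Approximation theoretical estimates, Rev. Anal. Numér. Théor. Approx. 30 (2001) 179–195.

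[8] H. N. Mhaskar, F. J. Narcowich, J. D. Ward, Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature, Math. Comp. 70 (2001) 1113–1130.

[9] R. S. Falk, Error estimates for the approximation of a class of variational inequalities, Math. Comp. 28 (1974) 963–971.

[10] H. Brezis, D. Kinderlehrer, The smoothness of solutions to nonlinear variational inequalities, Indiana Univ. Math. J. 23 (1974) 831–844.

[11] F. Brezzi, W. W. Hager, P.-A. Raviart, Error estimates for the finite element solution of variational inequalities, Part I, Numer. Math. 28 (1977) 431–443.

[12] J. D. Vaaler, Some extremal functions in Fourier analysis, Bull. Amer. Math. Soc. 12 (1985) 183–216.

[13] L. Allen, R. C. Kirby, Bounds-constrained polynomial approximation using the Bernstein basis, Numer. Math. 152 (2022) 101–126.

[14] P. L. Butzer, R. J. Nessel, Fourier Analysis and Approximation, Birkhäuser, 1971.

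[15] Y. Katznelson, An Introduction to Harmonic Analysis, 3rd ed., Cambridge University Press, 2004.
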